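\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Pr{\mathbb{P}}
\def\Q{\mathcal{Q}}
\def\F{\mathcal{F}}
\def\tr{\operatorname{tr}}
\def\Ker{\operatorname{Ker}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}

\title{Sensing Matrix Design within a Logarithmic Factor of the Best Stable Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to choose a sensing matrix, with unconstrained entries and as few rows as possible, for $\ell_1$ recovery in an arbitrary dictionary of $n$ atoms in $\R^d$. Suppose that some unknown matrix with $m$ rows recovers a random signal with stability margin $\epsilon$, with probability $1-\eta$. From $O(\xi^{-1}d\log d)$ training signals, and by solving polynomially many convex programs, we compute a matrix with $O(\epsilon^{-2}m\log n+\log(1/\xi))$ rows that recovers a new signal with probability at least $1-2\eta-\xi$. Recovery is stable in the Euclidean norm, and the result extends to group and nuclear norms. The dependence of the sample size on $d$ is optimal up to logarithms. Already for a finite list of signals, replacing $\log n$ by a constant is NP-hard, and replacing it by $o(\log n)$ in polynomial time would color $3$-colorable graphs with subpolynomially many colors. For uniform recovery, the best preconditioned $\ell_1$-constrained minimal singular value ($\ell_1$-CMSV) determines the number of rows needed to remove all effectively sparse vectors from the kernel, up to a factor $O(\log n)$ in rows and four in sparsity. This number can be proportional to $d$ at constant sparsity.
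\end{abstract}

\section{Introduction}

A signal $f\in\R^d$ with a sparse expansion in a dictionary $\Psi\in\R^{d\times n}$ is observed through the model
\begin{equation}\label{model}
y=\Phi f+w,\qquad f=\Psi x,
\end{equation}
where $w$ is noise, and is reconstructed by $\ell_1$ minimization. The application supplies the dictionary and the signals, while the sensing matrix $\Phi$ is ours to choose. For an orthonormal dictionary, a Gaussian $\Phi$ is nearly the best choice. For a general dictionary, a Gaussian $\Phi$ can need order $d$ rows when a designed one needs only order $\log d$ (Theorem~\ref{thm:samples}).

Design was a main motivation for the $\ell_1$-constrained minimal singular value ($\ell_1$-CMSV) of Tang and Nehorai \cite{TN}. In \cite{TN2} they set out three tasks: to measure the quality of a matrix, to compute the measure, and to select the best matrix. They addressed the first two. The third appears to depend on the second, which is discouraging, because the largest $\ell_2/\ell_1$ ratio in a kernel is hard even to approximate \cite{Bh}. We show that one can design a nearly smallest matrix without computing any worst-case measure.

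We make three contributions. The main one is a design algorithm whose number of rows is within a factor $O(\log n)$ of that of the best matrix with a fixed stability margin (Theorem~\ref{thm:main} and its corollaries). It applies to every dictionary and every distribution or sequence of signals. It fails at most about twice as often as the matrix it competes with. Second, we bound what other algorithms can do. The number of training signals must be nearly linear in $d$, and any improvement in the order of the factor $\log n$ would be a breakthrough in graph coloring (Theorems~\ref{thm:samples} and~\ref{thm:hard}). Third, we show that the $\ell_1$-CMSV is the right criterion for uniform design, since it gives a lower bound for all sensing matrices that nearly matches the known upper bound (Theorem~\ref{thm:cmsv}). Some dictionaries with the null space property turn out to admit no substantial compression (Theorem~\ref{thm:frame}).

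Earlier design methods reduce coherence \cite{Elad,DS}, preserve secants by a semidefinite program \cite{NuMax}, or train $\Phi$ through an unrolled $\ell_1$ decoder \cite{Wu}. In \cite{Diaz} the weights of the decoder are adapted to a distribution while $\Phi$ remains Gaussian. Sampling rates for random $\Phi$ in a given dictionary are obtained in \cite{RSV,Marz}. To our knowledge, no earlier efficient method comes with a comparable guarantee against the best matrix.

The closest idea comes from communication complexity. Lee and Shraibman \cite{LS}, building on \cite{LMSS}, estimate approximate rank by a factorization norm and round by a random projection. Vector coloring \cite{KMS} follows a similar pattern. Our relaxation is of this type, but the constraint that expresses recovery of even one signal involves maximizing a norm. The new step is to enforce that constraint only on Gaussian perturbations drawn from the current design. This suffices for the width analysis of \cite{Gordon,CRPW}, and each violation drives a matrix exponentiated gradient update \cite{TRW}.

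Section~\ref{sec:model} fixes the model, and Section~\ref{sec:cmsv} treats uniform recovery. Section~\ref{sec:random} passes from sensing matrices to covariances and back. Section~\ref{sec:alg} gives the algorithm, Section~\ref{sec:limits} the lower bounds, and Section~\ref{sec:concl} our conclusions. Positive absolute constants are denoted by $c$ and $C$ and may change from line to line.

\section{The Measurement Model, Reconstruction Algorithm, and Stability Margin}\label{sec:model}

Given a norm $\|\cdot\|$ on $\R^d$ and a noise level $\nu$, we reconstruct by solving
\begin{equation}\label{bp}
\min_{v\in\R^d}\|v\|\quad\text{s.t.}\quad\|y-\Phi v\|_2\le\nu .
\end{equation}
We assume throughout that the dual norm is given in the form
\begin{equation}\label{dual}
\|\phi\|_*=\|L(\phi)\|_{\rm op},\qquad L(\phi)=\sum_{i=1}^d\phi_iL_i,
\end{equation}
where the $L_i$ are symmetric $n\times n$ matrices. Since $L$ is injective, $d\le n^2$.

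The principal example is a dictionary $\Psi$ of rank $d$ with columns $\psi_j$. Taking $L(\phi)=\operatorname{diag}(\Psi^T\phi)$ gives
\[
\|f\|=\min\{\|x\|_1:\Psi x=f\},
\]
and \eqref{bp} becomes the Basis Pursuit for $\Phi\Psi$. For the nuclear norm, take the symmetric dilation $L(\phi)=\left(\begin{smallmatrix}0&\phi\\ \phi^T&0\end{smallmatrix}\right)$. For group sparsity with blocks $\Psi_g$, take the direct sum of the dilations of the vectors $\Psi_g^T\phi$.

The subdifferential and the directional derivative of the norm at $f$ are
\begin{align*}
K_f&=\{\phi:\|\phi\|_*\le1,\ \ip{\phi}{f}=\|f\|\},\\
D_f(h)&=\max_{\phi\in K_f}\ip{\phi}{h}\le\|f+h\|-\|f\|.
\end{align*}

\begin{defi}
The matrix $\Phi$ \emph{recovers} $f$ if $f$ is the unique solution of \eqref{bp} for $y=\Phi f$ and $\nu=0$. It does so \emph{with margin} $\epsilon\in(0,1]$ if
\begin{equation}\label{margin}
\|f+h\|\ge\|f\|+\epsilon\|h\|\quad\text{for all }h\in\Ker\Phi .
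\end{equation}
\end{defi}

By the optimality condition for \eqref{bp}, recovery implies that $K_f$ meets the row space of $\Phi$. Condition \eqref{margin} is the usual notion of a sharp minimum \cite{FNT}, and it gives $D_f(h)\ge\epsilon\|h\|$ on $\Ker\Phi$.

The margin follows from the stable null space property
\begin{equation}\label{nsp}
\|z_S\|_1\le\tfrac{1-\epsilon}{2}\|z\|_1,\qquad z\in\Ker(\Phi\Psi),\ |S|\le k .
\end{equation}
Indeed, \eqref{nsp} gives $\|x+z\|_1\ge\|x\|_1+\epsilon\|z\|_1$ for $k$-sparse $x$. Minimizing over $z$ with $\Psi z=h$ yields \eqref{margin} for $f=\Psi x$.

For $Q\succeq0$, write $|h|_Q=(h^TQh)^{1/2}$, and define
\[
V(Q)=\sum_{i,j}Q_{ij}L_iL_j,\qquad \Q=\{Q\succeq0:V(Q)\preceq I\}.
\]
The set $\Q$ is compact and convex. Since $V(\phi\phi^T)=L(\phi)^2$, it contains $\phi\phi^T$ whenever $\|\phi\|_*\le1$. For a dictionary, $Q\in\Q$ means that $|\psi_j|_Q\le1$ for all $j$.

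We measure errors in $|\cdot|_\Sigma$ for an arbitrary fixed positive definite $\Sigma\in\Q$. If the atoms have length at most one, we may take $\Sigma=I$.

\begin{defi}
The matrix $\Phi$ is \emph{$m$-stable at $f$} if, for all $h$,
\begin{equation}\label{stable}
|h|_\Sigma\le\max\Big\{2\|\Phi h\|_2,\ \frac{D_f(h)}{4\sqrt m}\Big\}.
\end{equation}
\end{defi}

This is the property that our designs will have. Suppose that $y=\Phi f'+w$ with $\|w\|_2\le\nu$, and let $\hat f$ solve \eqref{bp}. Then $h=\hat f-f'$ satisfies $\|\Phi h\|_2\le2\nu$. Since $\|\hat f\|\le\|f'\|$, it also satisfies $D_f(h)\le2\|f-f'\|$. Hence \eqref{stable} gives
\begin{equation}\label{error}
|\hat f-f'|_\Sigma\le\max\Big\{4\nu,\ \frac{\|f-f'\|}{2\sqrt m}\Big\}.
\end{equation}
In particular, $\Phi$ recovers $f$.

\section{The Number of Measurements and the $\ell_1$-Constrained Minimal Singular Value}\label{sec:cmsv}

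We begin with uniform recovery in a dictionary. Following \cite{TN}, put $s(z)=\|z\|_1^2/\|z\|_2^2$ and
\[
\rho_s(A)=\min_{z\ne0,\ s(z)\le s}\frac{\|Az\|_2}{\|z\|_2}.
\]
If $\rho_{4k}(A)>0$, the Basis Pursuit recovers all $k$-sparse vectors \cite{TN}.

\begin{defi}
Let $m_s(\Psi)$ be the least number of rows of a matrix $\Phi$ with $\rho_s(\Phi\Psi)>0$, or $\infty$ if there is none. The \emph{preconditioned $\ell_1$-CMSV} is
\[
\rho_s^*(\Psi)=\sup\{\rho_s(B\Psi):\|B\psi_j\|_2\le1\text{ for all }j\},
\]
where $B$ may have any number of rows.
\end{defi}

The first quantity is a minimal rank. The square of the second is the maximum of a concave function of $B^TB$ over $\Q$. They nearly determine each other.

\begin{thm}\label{thm:cmsv}
For every dictionary and every $s\in[1,n]$,
\[
\frac{m_s(\Psi)}{C\log(2n)}\le\frac{s}{\rho_s^*(\Psi)^2}\le36\,m_{4s}(\Psi).
\]
\end{thm}

The proof is in Appendix~\ref{app:cmsv}. The left inequality is the standard bound for correlated Gaussian matrices \cite{RWY}. The right inequality is the converse: a good kernel always yields a good $\ell_1$-CMSV after preconditioning. By contrast, the null space property does not yield a restricted isometry after preconditioning \cite{CCW}.

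One might expect that a dictionary in which sparse vectors are identifiable can always be compressed to about $k\log n$ rows by a well chosen $\Phi$. This is false.

\begin{thm}\label{thm:frame}
For every even $d$ and every integer $1\le k\le cd$, there is a tight frame $\Psi\in\R^{d\times2d}$ with unit columns and $\rho_{8k}(\Psi)>0$ that has the following property. If the Basis Pursuit for $\Phi\Psi$ recovers all $2k$-sparse vectors, then $\Phi$ has at least $cd$ rows.
\end{thm}

The proof is in Appendix~\ref{app:frame}. Thus sparsity alone does not determine the number of measurements, and a design algorithm should be compared with the best matrix for the instance at hand.

\section{Random Matrices with a Designed Covariance}\label{sec:random}

We return to a general norm \eqref{dual}. We first replace a sensing matrix by an element of $\Q$, using the classical argument of Kiefer and Wolfowitz \cite{KW}. Suppose that $X\succ0$ maximizes the determinant over a compact convex set of positive semidefinite $r\times r$ matrices. Differentiating $\log\det$ along the segment from $X$ to any member $Y$ gives
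\begin{equation}\label{kw}
\tr(X^{-1}Y)\le r .
\end{equation}

\begin{lem}\label{lem:relax}
For every $\Phi^*$ with at most $m$ rows, there is $Q^*\in\Q$ such that
\begin{equation}\label{relax}
\epsilon\|h\|-D_f(h)\le2\sqrt m\,|h|_{Q^*}
\end{equation}
for all $h\in\R^d$ and all $f$ that $\Phi^*$ recovers with margin $\epsilon$.
\end{lem}

\begin{IEEEproof}
Let $W$ be the row space of $\Phi^*$. If $W=\{0\}$, take $Q^*=0$. Otherwise, let $Q^*$ maximize the determinant on $W$ over the convex hull of $\{\phi\phi^T:\phi\in W,\ \|\phi\|_*\le1\}$. By \eqref{kw} and the Cauchy--Schwarz inequality, each such $\phi$ satisfies $\ip{\phi}{h}\le\sqrt m\,|h|_{Q^*}$.

By duality, the maximum of $\ip{\phi}{h}$ over these $\phi$ is the $\|\cdot\|$-distance from $h$ to $\Ker\Phi^*$. The left side of \eqref{relax} is $2$-Lipschitz in $\|\cdot\|$ and is nonpositive on that kernel. The claim follows.
\end{IEEEproof}

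Inequality \eqref{relax} is a constrained minimal singular value bound, localized at $f$. It is a convex condition on $Q^*$, but checking it requires maximizing a norm. We use the following randomized test instead. Fix $m\ge1$ and $\epsilon\in(0,1]$, and put $\tau=\sqrt{6\log(8n)}$.

\begin{defi}
Given $P\succ0$ and $f$, draw $g\sim\mathcal N(0,I_d)$, set $u=(\epsilon/\tau)P^{1/2}g$, and solve the convex program
\begin{equation}\label{test}
\Delta=\min_{\phi\in K_f}(u-\phi)^TP^{-1}(u-\phi).
\end{equation}
The \emph{test of $(P,f)$ rejects} if $\|u\|_*\le\epsilon$ and $\Delta>16m$.
\end{defi}

A rejection comes with a witness. Let $\phi$ attain the minimum in \eqref{test}, and put $h=P^{-1}(u-\phi)/\Delta$. Optimality gives $\ip{\phi'-\phi}{h}\le0$ for all $\phi'\in K_f$, so $D_f(h)=\ip{\phi}{h}$. Therefore
\begin{equation}\label{witness}
\begin{split}
\epsilon\|h\|-D_f(h)&\ge\ip{u-\phi}{h}=1,\\
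|h|_P^2&=1/\Delta<1/(16m).
\end{split}
\end{equation}

We next show that a covariance which usually passes the test can be rounded to a sensing matrix. We use three known facts, in which $g$ and $G$ have independent standard normal entries.
\begin{enumerate}
\item If $F$ is $1$-Lipschitz, then $\Pr\{F(g)\le\E F-t\}\le e^{-t^2/2}$.
\item (Gordon \cite{Gordon}; see also \cite{CRPW}.) Let $\mathcal S$ be a closed subset of the unit sphere, let $\omega(\mathcal S)=\E\max_{v\in\mathcal S}\ip{g}{v}$, and let $G$ have $M$ rows. With probability at least $1-e^{-t^2/2}$,
\begin{equation}\label{gordon}
\min_{v\in\mathcal S}\|Gv\|_2\ge\sqrt M-1-\omega(\mathcal S)-t .
\end{equation}
\item (See \cite{Tropp}.) If the symmetric $n\times n$ matrices $X_i$ satisfy $\sum_iX_i^2\preceq\sigma^2I$, then
\[
\Pr\Big\{\Big\|\sum_ig_iX_i\Big\|_{\rm op}\ge t\Big\}\le2ne^{-t^2/(2\sigma^2)}.
\]
\end{enumerate}

\begin{thm}\label{thm:round}
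Suppose that $P\succeq\Sigma$, that $V(P)\preceq3I$, and that the test of $(P,f)$ rejects with probability less than $1/2$. Let $\zeta\in(0,1)$ and
\[
M\ge C\big(\epsilon^{-2}m\log(2n)+\log(1/\zeta)\big).
\]
Then the $M\times d$ matrix $\Phi=M^{-1/2}GP^{1/2}$ is $m$-stable at $f$ with probability at least $1-\zeta$.
\end{thm}

\begin{IEEEproof}
The matrices $X_i=L(P^{1/2}e_i)$ satisfy $\sum_iX_i^2=V(P)$. By the third fact,
\[
\Pr\{\|u\|_*>\epsilon\}\le2ne^{-\tau^2/6}=1/4 .
\]
Hence $\Pr\{\Delta\le16m\}>1/4$. Put $R=4\tau\sqrt m/\epsilon$ and
\[
F(g)=\min_{\phi\in K_f}\big\|g-\tfrac{\tau}{\epsilon}P^{-1/2}\phi\big\|_2=\tfrac{\tau}{\epsilon}\sqrt\Delta .
\]
The function $F$ is $1$-Lipschitz, and $\Pr\{F\le R\}>1/4>e^{-2}$. The first fact gives $\E F\le R+2$.

Consider the set
\[
\mathcal S=\{P^{1/2}h:\ |h|_P=1,\ D_f(h)\le4\sqrt m\}.
\]
For such $h$, and for the $\phi$ that attains $F(g)$, we have
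\[
\ip{g}{P^{1/2}h}\le F(g)+\tfrac{\tau}{\epsilon}\ip{\phi}{h}\le F(g)+R .
\]
Thus $\mathcal S$ is empty or $\omega(\mathcal S)\le2R+2$. By \eqref{gordon} and the choice of $M$, with probability at least $1-\zeta$ we have $\|Gv\|_2\ge\sqrt M/2$ on $\mathcal S$.

On this event, every $h$ satisfies $|h|_P\le2\|\Phi h\|_2$ or $D_f(h)>4\sqrt m\,|h|_P$. Since $|h|_\Sigma\le|h|_P$, we obtain \eqref{stable}.
\end{IEEEproof}

For a dictionary, these matrices satisfy $\E\|\Phi\psi_j\|_2^2\le3$. The noise bound in \eqref{error} therefore holds at the usual normalization.

\section{Computation of the Sensing Matrix}\label{sec:alg}

We measure cost by the number of convex programs solved. Each has size polynomial in $n$ and $d$, and we treat its solution as exact.

\subsection{The Design Algorithm}

We first choose coordinates. For $Z\succeq0$ of trace one, put $\Gamma(Z)_{ij}=\tr(ZL_iL_j)$. Then $\Gamma(Z)\succeq0$, $\Gamma(I/n)\succ0$, and $\tr(Q\Gamma(Z))=\tr(ZV(Q))$. Let $\Gamma$ have the largest determinant among these matrices. By \eqref{kw}, $V(\Gamma^{-1})\preceq dI$. Also, $\tr(\Gamma Q)\le1$ for all $Q\in\Q$.

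All our definitions are preserved by the change of coordinates $f\mapsto\Gamma^{-1/2}f$, $\phi\mapsto\Gamma^{1/2}\phi$, $Q\mapsto\Gamma^{1/2}Q\Gamma^{1/2}$, applied to $\Sigma$ as well. We may therefore assume that
\begin{equation}\label{position}
I/d\in\Q,\qquad \tr Q\le1\ \text{ for all }Q\in\Q .
\end{equation}

For $X\succeq0$ and $Y\succ0$, denote the relative entropy by
\[
\mathcal E(X,Y)=\tr(X\log X-X\log Y-X+Y).
\]
The algorithm has parameters $m$, $\epsilon$, $M$, $T$ and $\xi\in(0,1)$. It starts from $Q_1=I/d$ and does the following for $t=1,\ldots,T$.
\begin{enumerate}
\item Put $P_t=Q_t+\Sigma+I/d$, and draw $\Phi_t=M^{-1/2}G_tP_t^{1/2}$ with a fresh $M\times d$ Gaussian matrix $G_t$.
\item Receive a signal $f_t$, and run $\lceil\log_2(2T/\xi)\rceil$ independent tests of $(P_t,f_t)$.
\item If no test rejects, put $Q_{t+1}=Q_t$. Otherwise take one witness $h$, put $H=(16m/d)hh^T$, and update
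\begin{equation}\label{update}
Q_{t+1}=\arg\min_{Q\in\Q}\mathcal E\big(Q,\exp(\log Q_t+H)\big).
\end{equation}
\end{enumerate}

The signals may be adversarial in the following sense. Before $\Phi_t$ is drawn, a set $\F_t$ of signals with at most $N$ distinct subdifferentials is fixed, possibly depending on earlier rounds. Then $f_t\in\F_t$ is chosen with knowledge of $\Phi_t$. A signal chosen without seeing $\Phi_t$ corresponds to $N=1$.

\begin{thm}\label{thm:main}
Let the norm have the form \eqref{dual}, let the signals be chosen as above, and put
\[
M=\big\lceil C\big(\epsilon^{-2}m\log(2n)+\log(2NT/\xi)\big)\big\rceil .
\]
For a matrix $\Phi^*$, let $b(\Phi^*)$ be the number of rounds in which it does not recover $f_t$ with margin $\epsilon$. With probability at least $1-\xi$, the number of rounds in which $\Phi_t$ is not $m$-stable at $f_t$ is at most
\begin{equation}\label{mistakes}
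2\min_{\Phi^*\in\R^{m\times d}}b(\Phi^*)+\frac d2\log(ed).
\end{equation}
\end{thm}

The proof, in Appendix~\ref{app:main}, has two steps:
\begin{enumerate}
\item Bound the number of updates by \eqref{mistakes}, using the relative entropy from the matrix $Q^*$ of Lemma~\ref{lem:relax} as a potential.
\item Use Theorem~\ref{thm:round} to show that, with high probability, every failure causes an update.
\end{enumerate}
No coherence, condition number or sparsity level enters the bound.

\subsection{Design for a Distribution of Signals}

\begin{cor}\label{cor:prior}
Let $f$ be drawn from any distribution. Suppose that some matrix with $m$ rows recovers $f$ with margin $\epsilon$ with probability at least $1-\eta$. From $T=\lceil d\log(ed)/\xi\rceil$ independent samples, one can compute a matrix with at most
\[
C\big(\epsilon^{-2}m\log(2n)+\log(1/\xi)\big)
\]
rows that is $m$-stable at a new sample with probability at least $1-2\eta-\xi$. The probability is over the training samples, the algorithm and the new sample.
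\end{cor}

\begin{IEEEproof}
Run the algorithm with $N=1$ and with $\xi/2$ in place of $\xi$, and return $\Phi_t$ for a uniformly random $t$. By Theorem~\ref{thm:main}, the expected number of failures is at most $2\eta T+\xi T/2+\xi T/2$. Each $f_t$ is independent of $\Phi_t$, so dividing by $T$ gives the claim. The bound on the rows uses $d\le n^2$.
\end{IEEEproof}

A separate training phase is not needed for noiseless signals. After decoding $\Phi_tf_t$, check the answer with one fresh Gaussian measurement, which detects an error almost surely. If the check fails, measure $f_t$ in full. Every signal is then acquired exactly, and the algorithm has the input it needs. For any sequence fixed in advance, the cost is $M+1$ measurements per signal, plus $d$ for each of the failures bounded in \eqref{mistakes}.

\subsection{Design for a Class of Signals}

\begin{cor}\label{cor:class}
Let $\F$ be a set of signals with at most $N$ distinct subdifferentials, all recovered with margin $\epsilon$ by one matrix with $m$ rows. Suppose that an oracle, given $\Phi$, returns a member of $\F$ that $\Phi$ does not recover, if there is one. With probability at least $1-\xi$, after at most $\frac d2\log(ed)$ such counterexamples we obtain a matrix that recovers all of $\F$ and has at most
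\[
C\big(\epsilon^{-2}m\log(2n)+\log(N/\xi)\big)
\]
rows.
\end{cor}

\begin{IEEEproof}
Take $T=\lfloor\frac d2\log(ed)\rfloor+1$ and $\F_t=\F$, and let $f_t$ be a counterexample whenever one exists. By \eqref{mistakes}, some round has none.
\end{IEEEproof}

For a finite list, the oracle only has to solve \eqref{bp} for each signal and check uniqueness, which can be done by convex programming. For lists of length polynomial in $n$ and fixed $\epsilon$, we thus have an $O(\log n)$ approximation algorithm.

Now let $\F=\{\Psi x:\|x\|_0\le k\}$ with $k\le n$, and suppose that some matrix with $m$ rows satisfies \eqref{nsp}. Each $k$-sparse $x$ is then the unique minimal expansion of $\Psi x$, and $K_{\Psi x}$ depends only on the signs of $x$. Since $k\le m$ and $N\le(2n+1)^k$, the term $\log N$ does not affect the order of the bound. Designing a nearly smallest matrix for all sparse vectors therefore reduces to finding counterexamples. We do not provide an efficient oracle for this class.

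\section{Limits of Design Algorithms}\label{sec:limits}

The first lower bound holds regardless of computational cost.

\begin{thm}\label{thm:samples}
Let $d$ be a power of two, and let $M,T\ge1$ be integers with $MT\le d/256$. There are a dictionary of $2d$ atoms and a family of distributions with the following properties.
\begin{enumerate}
\item For each distribution, one matrix with at most $C\log d$ rows recovers its whole support with margin $1/3$.
\item Every procedure that sees $T$ samples and returns $M$ rows fails, for one of the distributions, to recover a new sample with probability at least $1/2$.
\end{enumerate}
\end{thm}

For fixed $\xi$, Corollary~\ref{cor:prior} handles these distributions with $O(\log^2d)$ rows and $O(d\log d)$ samples. That number of rows requires $\Omega(d/\log^2d)$ samples. The case $T=1$ shows that a design based on the dictionary alone, such as a Gaussian matrix or a coherence minimizer, can need $\Omega(d)$ rows.

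The second lower bound concerns the factor $\log n$.

\begin{thm}\label{thm:hard}
Suppose that a polynomial time algorithm is given a rational dictionary and a list of at most $n$ signals. Suppose that it always returns a matrix that recovers the list and has at most $\alpha(n)m^*$ rows, where $m^*$ is the least number of rows achieving margin $1/4$ on the list.
\begin{enumerate}
\item If $\alpha$ is bounded, then $\mathrm P=\mathrm{NP}$.
\item If $\alpha(n)=o(\log n)$, then $3$-colorable graphs on $v$ vertices can be colored with $v^{o(1)}$ colors in polynomial time.
\end{enumerate}
\end{thm}

All polynomial time coloring algorithms known to us, including \cite{KMS} and its refinements, guarantee only a fixed positive power of $v$. The two theorems are proved in Appendices~\ref{app:samples} and~\ref{app:hard}.

\section{Conclusions}\label{sec:concl}

For every dictionary and every signal distribution, convex programming finds a sensing matrix whose size is within a factor $O(\log n)$ of the best matrix with a fixed margin, at the price of roughly doubling the failure probability. The algorithm tests a localized constrained minimal singular value on perturbations drawn from its own design, and never has to verify a worst-case condition. For uniform recovery, the preconditioned $\ell_1$-CMSV nearly determines the number of rows needed to remove effectively sparse vectors from the kernel.

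Our comparison is with matrices that have a margin. The output has the Euclidean stability \eqref{error}, and we do not claim that it keeps the same margin. We also leave open the best dependence on $\epsilon$, and design under hardware constraints on the rows.

\appendices

\section{Proof of Theorem~\ref{thm:cmsv}}\label{app:cmsv}

1) Suppose that the columns of $B\Psi$ have length at most one, and that $\rho=\rho_s(B\Psi)>0$. Then $\rho\le1$. Let $\mathcal S$ consist of the vectors $B\Psi z/\|B\Psi z\|_2$ with $s(z)\le s$. For such $z$ we have $\|z\|_1\le\sqrt s\,\|B\Psi z\|_2/\rho$. Hence
\[
\omega(\mathcal S)\le\frac{\sqrt s}{\rho}\,\E\max_j|\ip{g}{B\psi_j}|\le\frac{\sqrt{2s\log(2n)}}{\rho}.
\]
By \eqref{gordon}, some $G$ with at most $Cs\log(2n)/\rho^2$ rows satisfies $\rho_s(GB\Psi)>0$. This proves the left inequality.

2) Suppose that $m=m_{4s}(\Psi)$ is finite, and let $A=\Phi\Psi$ attain it. By minimality, $A$ has full row rank. We have $m\ge s$: either $m\ge n$, or $\Ker A$ contains a nonzero vector with at most $m+1$ nonzero entries, in which case $m+1>4s$.

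Let $a_j$ be the columns of $A$. Let $\mathcal C$ be the convex set of $m\times m$ matrices $X\succeq0$ such that $|Az|_X\ge\|z\|_2/3$ whenever $s(z)\le s$. We claim that for every strictly positive probability vector $\mu$ there is $X\in\mathcal C$ with
\begin{equation}\label{avg}
\sum_j\mu_j|a_j|_X^2\le 2m/s .
\end{equation}

Put $\lambda_j=\min\{s\mu_j,1\}$, $\Lambda=\operatorname{diag}(\lambda)$ and $X=(A\Lambda A^T)^{-1}$. Given $z$, the vector $z'=\Lambda A^TXAz$ satisfies $Az'=Az$ and $\|\Lambda^{-1/2}z'\|_2=r$, where $r=|Az|_X$. Since $\lambda_j\le1$ and $\sum_j\lambda_j\le s$, we have $\|z'\|_2\le r$ and $\|z'\|_1\le\sqrt s\,r$. As $z-z'\in\Ker A$, the condition $s(z)\le s$ gives
\[
\|z\|_2\le r+\frac{\|z-z'\|_1}{2\sqrt s}\le\frac{3r}{2}+\frac{\|z\|_2}{2}.
\]
Thus $X\in\mathcal C$.

The numbers $\ell_j=\lambda_j|a_j|_X^2$ are the diagonal entries of an orthogonal projection of rank $m$. They lie in $[0,1]$ and sum to $m$. Therefore
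\[
\sum_j\mu_j|a_j|_X^2=\sum_j\ell_j\max\{1/s,\mu_j\}\le m/s+1,
\]
which proves \eqref{avg}.

Let $\beta=\inf_{X\in\mathcal C}\max_j|a_j|_X^2$. The convex set of vectors $(|a_j|_X^2)_j$ with $X\in\mathcal C$ is disjoint from $(-\infty,\beta)^n$. Separation gives a probability vector $\mu'$ with $\sum_j\mu_j'|a_j|_X^2\ge\beta$ on $\mathcal C$. Applying \eqref{avg} to $\mu_j=(\mu'_j+1/n)/2$ yields $\beta\le4m/s$. Finally, the matrices $B=X^{1/2}\Phi/\max_j|a_j|_X$ show that
\[
\rho_s^*(\Psi)^2\ge\frac1{9\beta}\ge\frac{s}{36m}.
\]

\section{Proof of Theorem~\ref{thm:frame}}\label{app:frame}

By Kashin's theorem \cite{Kashin} (see \cite[Lecture 4]{Ball}), there is an orthogonal matrix $O$ of order $d/2$ such that $\|q\|_1+\|Oq\|_1\ge c_0\sqrt d\,\|q\|_2$ for all $q$, where $c_0>0$ is absolute. The orthogonal matrix $U=\left(\begin{smallmatrix}0&O\\O&0\end{smallmatrix}\right)$ has zero diagonal and satisfies the same inequality.

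Put $\theta=(6/c_0)\sqrt{k/d}$, which is at most one for $k\le cd$. Define
\[
\Psi=(1+\theta^2)^{-1/2}\,[\,I+\theta U,\ \ I-\theta U\,].
\]
Its columns have length one, and $\Psi\Psi^T=2I$.

For a nonzero $z=(z^+,z^-)\in\Ker\Psi$, put $p=z^++z^-$ and $q=z^+-z^-$. Then $p=-\theta Uq$, so $\|z\|_2\le\|q\|_2$. Moreover,
\[
\|z\|_1\ge\frac{\|p\|_1+\|q\|_1}{2}\ge\frac{\theta c_0\sqrt d}{2}\|q\|_2=3\sqrt k\,\|q\|_2 .
\]
Thus $s(z)\ge9k$, and $\rho_{8k}(\Psi)>0$.

Let $\sigma\in\{0,\pm1\}^d$ have $k$ nonzero entries, and suppose that $(\sigma,-\sigma)$ is recovered. After rescaling, the optimality condition gives $\phi$ in the row space of $\Phi$ with
\[
\|\phi\pm\theta U^T\phi\|_\infty\le1,\qquad\ip{\phi}{2\theta U\sigma}=2k .
\]
Hence $\|\phi\|_2\le\sqrt d$. If $\Pi$ is the orthogonal projection onto the row space, it follows that $\|\Pi U\sigma\|_2^2\ge k^2/(\theta^2d)$. For a uniformly random $\sigma$, the left side has mean $(k/d)\operatorname{rank}\Phi$. We conclude that
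\[
\operatorname{rank}\Phi\ge k/\theta^2=c_0^2d/36 .
\]

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We use standard properties of the relative entropy \cite{TRW}. It is nonnegative. For $Y\succ0$, the minimizer $Y'$ of $\mathcal E(\cdot,Y)$ over $\Q$ is positive definite, because $\Q$ contains a positive definite matrix. It satisfies the Bregman projection inequality $\mathcal E(X,Y')\le\mathcal E(X,Y)$ for all $X\in\Q$. We also use the Golden--Thompson inequality $\tr e^{X+Y}\le\tr(e^Xe^Y)$ for symmetric $X$ and $Y$.

1) Fix a run of the algorithm and any $\Phi^*\in\R^{m\times d}$. Let $Q^*$ be given by Lemma~\ref{lem:relax}. Consider an update in round $t$, with witness $h$. Since $P_t\succeq I/d$ and $P_t\succeq Q_t$, the second line of \eqref{witness} gives
\[
0\preceq H\preceq I,\qquad \tr(Q_tH)\le1/d .
\]
Put $Y=\exp(\log Q_t+H)$. As $e^x\le1+2x$ on $[0,1]$, we have
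\[
\tr Y\le\tr(Q_te^H)\le\tr Q_t+2/d .
\]
It follows that
\begin{align*}
\mathcal E(Q^*,Q_t)-\mathcal E(Q^*,Q_{t+1})
&\ge\mathcal E(Q^*,Q_t)-\mathcal E(Q^*,Y)\\
&=\tr(Q^*H)+\tr Q_t-\tr Y\\
&\ge\tr(Q^*H)-2/d .
\end{align*}

If $\Phi^*$ recovers $f_t$ with margin $\epsilon$, then \eqref{relax} and the first line of \eqref{witness} give $|h|_{Q^*}^2\ge1/(4m)$. Thus $\tr(Q^*H)\ge4/d$, and the potential $\mathcal E(Q^*,Q_t)$ falls by at least $2/d$. In any other update it rises by at most $2/d$.

By \eqref{position}, the initial potential is at most $\log d+1$. Let $T_1$ and $T_2$ count the two kinds of updates. Nonnegativity of the potential gives $T_1-T_2\le\frac d2\log(ed)$. Since $T_2\le b(\Phi^*)$,
\[
T_1+T_2\le2b(\Phi^*)+\tfrac d2\log(ed).
\]
This holds for every run and every $\Phi^*$.

2) Condition on the history before $\Phi_t$ is drawn, including $\F_t$. We have $P_t\succeq\Sigma$. Also $V(P_t)\preceq3I$, because $P_t$ is a sum of three members of $\Q$.

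Both the test and $m$-stability depend on $f$ only through $K_f$. Apply Theorem~\ref{thm:round} with $\zeta=\xi/(2NT)$, and take a union bound over the subdifferentials. Except with probability $\xi/(2T)$, the matrix $\Phi_t$ is $m$-stable at every $f\in\F_t$ whose rejection probability is less than $1/2$.

The tests are drawn after $f_t$ is chosen. If its rejection probability is at least $1/2$, an update therefore occurs except with probability $\xi/(2T)$.

A union bound over $t$ shows that, with probability at least $1-\xi$, every round in which $\Phi_t$ is not $m$-stable at $f_t$ has an update. Step 1 now gives \eqref{mistakes}.

\section{Proof of Theorem~\ref{thm:samples}}\label{app:samples}

Put $r=4T$ and $\theta=4\sqrt{r/d}$. Let $\Psi=[\theta I,\ U]$, where $U$ is an orthogonal Hadamard matrix, with entries $\pm d^{-1/2}$. For each set $J$ of $r$ coordinates, take the uniform distribution on $\{\theta e_i:i\in J\}$.

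1) Let $\Phi^*$ have $m$ rows. Let its columns $b_j$ consist of independent random signs for $j\in J$, and be zero otherwise. For $i\in J$, put $\phi=\Phi^{*T}b_i/(m\theta)$, so that $\theta\phi_i=1$. By Hoeffding's inequality, each of the bounds
\[
|\theta\phi_j|\le\tfrac12\quad(j\ne i),\qquad
|(U^T\phi)_l|\le\frac{1+\sqrt r}{\theta\sqrt d}\le\tfrac12
\]
fails with probability at most $2e^{-m/8}$. There are at most $2d^2$ bounds in all. For $m>8\log(4d^2)$, some $\Phi^*$ satisfies all of them.

The vector $\phi$ shows that $\|\theta e_i\|=1$. For $z\in\Ker(\Phi^*\Psi)$, the identity $\ip{\Psi^T\phi}{z}=0$ gives $|z_i|\le\frac12\sum_{j\ne i}|z_j|$, that is, $|z_i|\le\|z\|_1/3$. As in \eqref{nsp}, this yields margin $1/3$.

2) Let $\Phi$ have $M$ rows, and let $\Pi$ be the orthogonal projection onto its row space. If $\Phi$ recovers $\theta e_i$, that space contains $\phi$ with $\theta\phi_i=1$ and $\|U^T\phi\|_\infty\le1$. Then $\|\phi\|_2\le\sqrt d$, so
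\[
\Pi_{ii}\ge\frac1{\theta^2d}=\frac1{16r}.
\]
Since $\tr\Pi\le M$, at most $16Mr\le d/4$ of the signals $\theta e_i$ are recovered.

Choose $J$ uniformly at random. Given the training samples, the index of the new sample is unseen with probability at least $3/4$. In that case it is uniform among at least $3d/4$ unseen indices. The failure probability, averaged over $J$, is therefore at least $\frac34\cdot\frac23=\frac12$.

\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

Take a graph with $v$ vertices, at least two edges, and chromatic number $\chi$. Orient its edges arbitrarily. Assign to the edges $a$ distinct rational points $p_a$, of polynomial bit length, on the unit circle in the first quadrant. Put
\[
\delta=\tfrac12\min_{a\ne a'}\big(1-\ip{p_a}{p_{a'}}\big)\in(0,\tfrac12].
\]
The dictionary lies in $\R^2\times\R^v$. It consists of the vectors $(0,e_i)$, the vectors $(p_a,0)$, and the vectors
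\[
f_a=\big((1-\delta)p_a,\ \delta(e_i-e_j)\big),\qquad a=(i,j).
\]
The list of signals consists of the $f_a$. Note that $v\le n\le v^2$.

We claim that $\|f_a\|=1$ and that the projection of $K_{f_a}$ onto $\R^v$ is
\begin{equation}\label{face}
\{\phi:\|\phi\|_\infty\le1,\ \phi_i-\phi_j\ge1\}.
\end{equation}
Given $\phi$ in this set, put $\gamma=(1-\delta(\phi_i-\phi_j))/(1-\delta)\in[0,1]$. The functional $(\gamma p_a,\phi)$ equals one at $f_a$. Its absolute value is at most $(1-2\delta)+2\delta=1$ at any other $f_{a'}$, and at most one at the remaining atoms. Thus $\|f_a\|=1$, and the functional belongs to $K_{f_a}$. Conversely, a member of $K_{f_a}$ equals one at $f_a$ and is bounded by one at $(p_a,0)$ and at each $(0,e_l)$. This forces \eqref{face}.

1) We show that $m^*\le2+\lceil\log_2\chi\rceil$. Measure the first two coordinates. Write the colors of an optimal coloring in binary, and use one further row $(0,b)$, with $b\in\{\pm1\}^v$, for each bit. For an edge $a=(i,j)$, one of these rows has $b_i-b_j=2$, up to a change of sign.

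Every kernel vector has the form $h=(0,h')$ with $\ip{b}{h'}=0$. The vector $\phi=\frac34b+\frac14\operatorname{sign}(h')$ lies in \eqref{face}. Hence
\[
D_{f_a}(h)\ge\tfrac14\|h'\|_1\ge\tfrac14\|h\|,
\]
which is the required margin.

2) We show that any $\Phi$ with $M$ rows that recovers the list gives a coloring with at most $6^M$ colors. Let $W$ be the projection of its row space onto $\R^v$, equipped with the norm $\|\cdot\|_\infty$. Each vertex $i$ defines a point $\phi\mapsto\phi_i$ in the unit ball of the dual of $W$. By \eqref{face}, adjacent vertices are at distance at least one. All the distances can be computed by linear programming.

Choose greedily a maximal set of vertices with pairwise distances greater than $2/5$. Since $\dim W\le M$, comparing volumes bounds its size by $6^M$. Color each vertex by a chosen vertex within distance $2/5$. Two vertices of the same color are within distance $4/5$, so the coloring is proper.

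If $\chi\le3$ and $\alpha(n)=o(\log n)$, this uses $6^{o(\log v)}=v^{o(1)}$ colors.

If $\alpha\le\alpha_0$, where $\alpha_0\ge1$, then $M\le\alpha_0(3+\log_2\chi)$. The number of colors used is at most $\min\{v,\chi^{12\alpha_0}\}$, which is within a factor $v^{1-1/(12\alpha_0)}$ of $\chi$. By Zuckerman's theorem \cite{Zuck}, approximating $\chi$ within $v^{1-\kappa}$ is NP-hard for every fixed $\kappa>0$. This completes the proof.

\end{document}
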